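\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\done}{\hfill$\Box$}

\title{A Sampling Theorem for Spike Trains:\\ Perfect Reconstruction of Signal Classes of Finite Dimension Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensory neurons report a continuous stimulus through spike times alone. We study which classes of signals can be recovered from such a code, and at what spike rate, when the encoder is a fixed finite ensemble of uncoupled convolve-then-threshold neurons. For a shift-invariant class of uniformly bounded signals, let $d$ be its box-counting dimension per unit time. The class admits H\"older-stable reconstruction from a bounded window of spikes if and only if $d$ is finite. In that case, spontaneously active neurons with random kernels determine every signal of the class at any total spike rate above $2d$. At any rate above $d$ they determine almost every signal under a given prior. For ensembles with nonzero resting thresholds, there are classes for which these constants cannot be lowered. The decoder is a search over the class, and no claim is made about its computational cost.
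\end{abstract}

\section{Introduction}

A sensory neuron has no sampling clock. The stimulus itself decides when the neuron fires, and each spike costs energy. A sampling theorem for spike trains should therefore say which signals survive this encoding and how many spikes per second they require. Chattopadhyay and Banerjee \citep{cb19} raised the question for neurons that convolve the input with a kernel and fire when the result meets a threshold, which jumps after each spike and then decays linearly. They proved that a sum of shifted kernels is recovered exactly if a spike falls on every shift. This requires thresholds chosen for the particular input, and the perfect reconstruction theorem of their sequel \citep{cb24} has the same requirement.

Guarantees for fixed encoders are known for particular signal models. Bandlimited signals are recovered above the Nyquist rate, by one neuron or by a population \citep{lt,lp}. Linear spaces spanned by regular shifts of a generator are treated in \citep{gv}. They can now be encoded near their coefficient rate, with periodic mixers in the front end when there are several generators \citep{nke}. For pulse streams there are algorithms that assume special kernels \citep{ad}, a periodic or finite stream \citep{nme}, or several spikes between consecutive pulses \citep{florescu}.

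Results for arbitrary nonlinear classes come from embedding theory. A set of box dimension $D$ is embedded by more than $2D$ generic linear measurements \citep{mane,syc,hk}, and more than $D$ suffice for almost every point \citep{wv,bgs}. Gutman and \'Spiewak \citep{gs} introduced the box dimension per unit time of a shift-invariant set of sequences, and showed that linear block codes work at any rate above twice that number. Such codes need a clock. Embedding by interspike intervals has been studied for trajectories of finite-dimensional dynamical systems \citep{sauer,hb}, whose dimension per unit time is zero.

Here we treat every shift-invariant class of uniformly bounded signals, using the neuron model of \citep{cb19} with parameters fixed in advance. The governing quantity is the \emph{dimension rate} $d$, a continuous-time version of the invariant in \citep{gs}. H\"older-stable reconstruction from a bounded window is possible exactly when $d<\infty$. For perfect reconstruction, any total spike rate above $2d$ then suffices for all signals, and any rate above $d$ suffices for almost all. The ensembles we construct fire spontaneously, and the decoder searches the class. Among ensembles with nonzero resting thresholds, $2d$ and $d$ are the best bounds that hold for all classes.

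Three difficulties separate this from the block setting. The sampling times depend on the signal and on the very kernel that we wish to randomize. The firing phases drift, so all of them must be allowed. Finally, a neuron applies the same kernel at every spike, so its measurements can be linearly dependent. The main step of the proof shows that, outside a degenerate case that can be described explicitly, each spike either contributes one net equation or forces both competing signals to obey a linear recurrence. A recurrence removes the dimensions that the missing equations were needed for.

Sections~\ref{coding} and~\ref{decoding} describe the encoder and the decoder. Section~\ref{class} proves perfect reconstruction, Section~\ref{approx} treats noise and characterizes the stably reconstructible classes, and Section~\ref{converse} proves the lower bounds. Section~\ref{conclusion} concludes.

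\section{Coding}
\label{coding}

A \emph{signal} is a measurable function $X:\R\to[-1,1]$; signals equal almost everywhere are identified. Neuron $j$ of a finite ensemble has a kernel $K^j\in C[0,T]$, extended by zero. Its \emph{drive} $(K^j*X)(t)$ depends only on the \emph{window} $X_t(\tau)=X(t-\tau)$, $0<\tau<T$. After a spike at time $s$ its threshold is
\begin{equation}
T^j(t)=\max\Big\{C^j,\ M^j-\frac{(t-s)(M^j-C^j)}{\delta_j}\Big\},
\end{equation}
and its next spike is the first $t>s$ at which the drive equals $T^j(t)$. Throughout we assume $\delta_j>0$, $C^j\neq0$ and $M^j>\max(C^j,\|K^j\|_1)$.

Each neuron is switched on by a spike at an arbitrary time. A \emph{response} to $X$ on an interval $I$ is the list of spikes of each neuron in $I$, for some choice of switch-on times before $I$. The ensemble has \emph{rate at most $R$} on a set of signals if their responses on intervals of length $L$ have at most $RL+O(1)$ spikes in total, uniformly.

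We compare signals in the norm
\[
\|f\|_I=\sup\Big\{\Big|\int_J f\Big| : J\subset I\text{ an interval}\Big\},
\]
whose role in threshold-based sampling is discussed in \citep{ml}. It is dominated by the $L^1$ norm, and on uniformly Lipschitz signals it is H\"older equivalent to the supremum norm. It is subadditive over adjacent intervals. For a signal $X$ and an absolutely continuous $K$ on $\R$ supported in $[0,T]$,
\begin{equation}
\label{norm}
\|X(\cdot-s)-X(\cdot-s')\|_I\le2|s-s'|,\qquad |(K*f)(t)|\le\|K'\|_1\|f\|_{[t-T,t]}.
\end{equation}

\paragraph{Tonic neurons.}
Our constructions use absolutely continuous kernels with $\|K^j\|_1+\|(K^j)'\|_1\le\frac12$, together with $C^j=-1$, $M^j=P_j$ and $\delta_j=P_j+1$ for some $P_j\ge2$. The drive is then bounded by $\frac12$ and is $\frac12$-Lipschitz, while the threshold falls with slope $-1$. Hence the spike following $s$ is the unique solution $t$ of
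\begin{equation}
\label{spike}
t-s+(K^j*X)(t)=P_j.
\end{equation}
Every interspike interval is within $\frac12$ of $P_j$. We call such a neuron \emph{tonic}.

\paragraph{Random kernels.}
For each integer $T\ge1$ fix $\phi_1,\phi_2,\ldots\in C_c^\infty(0,T)$ and $c>0$ such that:
\begin{itemize}
\item[(K1)] $\sum_k(\|\phi_k\|_1+\|\phi_k'\|_1)\le\frac12$;
\item[(K2)] no nonzero distribution on $(0,T)$ annihilates every $\phi_k$;
\item[(K3)] $\sup_k|\int f\phi_k|\ge c\|f\|_{[0,T]}^4$ whenever $|f|\le2$.
\end{itemize}
To construct them, take each $q\ge1$ and each subinterval of $[0,T]$ with endpoints in $2^{-q}\mathbb Z$. Choose a test function of total variation at most $2$ within $2^{-q}$ of its indicator in $L^1$, and multiply it by $8^{-q}$. There are $O(4^q)$ functions at level $q$, so the sum in (K1) is finite. Taking $2^{-q}$ to be a small multiple of $\|f\|_{[0,T]}$ gives (K3). Now add small multiples of a countable dense set of test functions to get (K2), and rescale.

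A \emph{$(P,T)$-neuron} is a tonic neuron with $P_j=P$ and $K^j=\sum_k\xi^j_k\phi_k$, where the $\xi_k^j$ are uniform on $[-1,1]$. It is \emph{detuned} if $P_j$ is instead uniform on $[P,P+1]$. All these random variables are independent.

\section{Decoding}
\label{decoding}

A \emph{class} is a nonempty set $\cX$ of signals invariant under all time shifts. By the Arzel\`a--Ascoli theorem applied to primitives, the set of all signals is compact for convergence in $\|\cdot\|_I$ on bounded intervals. Thus the closure $\overline\cX$ is a compact class.

Consider a tonic ensemble and $0\le\varepsilon\le\frac12$. An \emph{$\varepsilon$-record} of $X$ on $I$ assigns to each neuron $j$ a finite increasing sequence in $I$ that meets every closed subinterval of length $P_j+2$, and whose consecutive terms $s<t$ satisfy
\begin{equation}
\label{residual}
|t-s+(K^j*X)(t)-P_j|\le\varepsilon.
\end{equation}
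Every response is a $0$-record. Errors of size $\varepsilon$ in the spike times, in the kernels (in $L^1$) or in the input windows change the left side of \eqref{residual} by $O(\varepsilon)$.

Given a record on $[-W,W]$, the decoder chooses $X^*\in\overline\cX$ to minimize the largest residual in \eqref{residual}, and outputs $X^*$ on $[0,1]$. It then advances by one unit of time. An $\varepsilon$-record of $X\in\cX$ is automatically an $\varepsilon$-record of $X^*$. Our task is therefore to compare two signals that have a common record.

\section{Signal Classes for Perfect Reconstruction}
\label{class}

Let $\mathcal N(L,\varepsilon)$ be the least number of $\varepsilon$-balls of $\|\cdot\|_{[0,L]}$ that cover $\cX$. Define
\[
D(L)=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(L,\varepsilon)}{\log(1/\varepsilon)},\qquad d=\lim_{L\to\infty}\frac{D(L)}L.
\]
The function $D$ is nondecreasing and subadditive. Hence the \emph{dimension rate} $d$ exists, and it is finite exactly when $D(1)$ is. Passing to $\overline\cX$ changes neither quantity.

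For example, fix finitely many bounded pulses $f_1,\dots,f_m$ of compact support. Consider the signals $\sum_p\alpha_pf_{j_p}(t-t_p)$ with $|\alpha_p|\le1$ and at most $\rho L+\rho_0$ of the $t_p$ in any interval of length $L$. This is a streaming version of the class in \citep{cb19}, and the pulses may overlap or coincide. By \eqref{norm} the signal is a Lipschitz function of the amplitudes and shifts, so $d\le2\rho$.

\paragraph{Perfect Reconstruction Theorem:}
\emph{Let $\cX$ be a class with dimension rate $d<\infty$.}
\begin{itemize}
\item[(a)] \emph{For every $R>2d$ there are an integer $W$ and a random finite tonic ensemble of rate at most $R$ with the following property almost surely. Any $X,Y\in\overline\cX$ with a common $0$-record on $[-W,W]$ agree on $[0,1]$.}
\item[(b)] \emph{For every $R>d$ there are an integer $W$ and a random finite tonic ensemble of rate at most $R$ such that, for each $X\in\overline\cX$, the following holds almost surely. For every integer $i$, any $Y\in\overline\cX$ that shares a $0$-record with $X$ on $[i-W,i+W]$ agrees with $X$ on $[i,i+1]$. For any Borel probability measure on $\cX$, almost every ensemble has this property for almost every $X$.}
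\end{itemize}

The proof uses four lemmas. The distance between pairs $(X,Y)$ and $(X',Y')$ on $I$ is $\|X-X'\|_I+\|Y-Y'\|_I$, and $\dimH$ denotes Hausdorff dimension. Recall that $\dimH$ is stable under countable unions, does not increase under Lipschitz maps, and is at most the upper box dimension. Taking a product with a set raises it by at most the upper box dimension of that set. Probability bounds refer to outer probability where necessary.

The first lemma extracts a weak but uniform constraint from two spikes of each neuron.

\paragraph{Lemma 1:}
\emph{Take $n$ detuned $(P,T)$-neurons with $T\ge2P+8$, and consider records and distances on $[-T,T]$.}
\begin{itemize}
\item[(i)] \emph{Let $\|X-Y\|_{[0,1]}\ge r>0$ and $0<\varepsilon\le\frac12$. The probability that some pair within $\varepsilon$ of $(X,Y)$ has a common $\varepsilon$-record is at most $(A\varepsilon^{1/2}r^{-4})^n$, where $A$ depends only on $T$.}
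\item[(ii)] \emph{If $\Omega$ is a set of pairs with $\dimH\Omega<n/2$, then almost surely every pair in $\Omega$ with a common $0$-record agrees on $[0,1]$.}
\end{itemize}

\paragraph{Proof:}
Put $Z=X-Y$ and consider one neuron, with kernel $K$. A record has consecutive terms $t<t'$ in $[1,T]$, and $t$ has a predecessor. Let $\Gamma\subset[1,T]$ be an $\varepsilon$-dense set with $O(1/\varepsilon)$ points, and let
\[
S=\{g\in\Gamma:|(K*Z)(g)|\le4\varepsilon\}.
\]
Suppose the event in (i) occurs. Subtract the residuals of the two signals at $t$ and at $t'$, apply \eqref{norm}, and move $t,t'$ to nearby points of $\Gamma$. This gives $g,g'\in S$ with
\begin{equation}
\label{two}
|g'-g+(K*X)(g')-P_j|\le4\varepsilon.
\end{equation}

For $g\in\Gamma$ the interval $[g-T,g]$ contains $[0,1]$. By (K3), some $k$ has $|(\phi_k*Z)(g)|\ge cr^4/2$. Conditioning on all coefficients except $\xi_k$ gives $\Pr(g\in S)=O(\varepsilon r^{-4})$, and so $\mathbb E|S|=O(r^{-4})$. Given $K$, the probability that $P_j$ satisfies \eqref{two} for some $g,g'\in S$ is at most
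\[
\min(1,8\varepsilon|S|^2)\le(8\varepsilon)^{1/2}|S|.
\]
Taking expectations and multiplying over the independent neurons proves (i).

For (ii), fix $r>0$. The pairs in $\Omega$ with $\|X-Y\|_{[0,1]}\ge r$ can be covered by sets of diameter at most $\varepsilon_l$ with $\sum_l\varepsilon_l^{n/2}$ arbitrarily small. Apply (i) to one such pair in each set, sum, and let $r\to0$ along a sequence.\done

\medskip
Fix an integer $N$. Call a pair \emph{$\ell$-recurrent} on $[p,q]$ if there are delays $s_1,\dots,s_N\in[1,\ell]$ and $2\times2$ matrices $Q_1,\dots,Q_N$, possibly zero, such that
\[
\binom{X(t)}{Y(t)}=\sum_{l=1}^NQ_l\binom{X(t-s_l)}{Y(t-s_l)}\qquad\text{for almost every }t\in[p+\ell,q].
\]

\paragraph{Lemma 2:}
\emph{The $\ell$-recurrent pairs from $\cX\times\cX$ on $[p,q]$ have Hausdorff dimension at most $2D(\ell)+5N$. Those with a given first component have dimension at most $D(\ell)+5N$.}

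\paragraph{Proof:}
By countable stability we may assume that the matrices are bounded. All delays are at least $1$. By \eqref{norm}, the distance between two such pairs up to time $\min(q,p+\ell+m+1)$ is therefore at most a constant times the sum of their distance up to time $p+\ell+m$ and the distance between their parameters. By induction on $m$, the pair is a Lipschitz function of its restriction to $[p,p+\ell]$ and of $5N$ real numbers.\done

\paragraph{Four kinds of spikes.}
Let $t_0<\dots<t_k$ be times whose consecutive terms satisfy \eqref{spike}, for both $X$ and $Y$, for one $(P,T)$-neuron. For $1\le i\le k$ put $\theta_i(t)=P-t+t_{i-1}$ and form the infinite rows
\[
x_i(t)=\big(\theta_i(t),(\phi_1*X)(t),(\phi_2*X)(t),\dots\big),\qquad
y_i(t)=\big(\theta_i(t),(\phi_1*Y)(t),(\phi_2*Y)(t),\dots\big).
\]
Each entry is smooth in $t$. Equation \eqref{spike} says that $(-1,\xi_1,\xi_2,\dots)$ annihilates $x_i(t_i)$ and $y_i(t_i)$. Let $V_i$ be the span of the rows $x_l(t_l),y_l(t_l)$ with $1\le l<i$.

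The spike $t_i$ is \emph{free} if $\dim V_{i+1}=\dim V_i+2$, and \emph{recurrent} if $V_{i+1}=V_i$. Otherwise consider the matrix whose rows are a basis of $V_i$, $x_i(t)$ and $y_i(t)$. All its minors of order $\dim V_i+2$ vanish at $t=t_i$. The spike is \emph{pinned} if one of these minors vanishes there only to finite order, and \emph{flat} if all of them vanish to infinite order. This classification depends on the signals and the times, and does not involve $\xi$.

\paragraph{Lemma 3:}
\emph{Take finitely many $(P,T)$-neurons and a set $\Omega$ of pairs on $[a-T,b]$. Almost surely there is no choice of a pair in $\Omega$, a set $J$ of neurons, and times $t^j_0<\dots<t^j_{k_j}$ in $[a,b]$ for $j\in J$, such that consecutive times satisfy \eqref{spike} for both signals, every $t_i^j$ with $i\ge1$ is free or pinned, and}
\[
\sum_{j\in J}(k_j-1)>\dimH\Omega.
\]

\paragraph{Proof:}
Fix $J$, the $k_j$ and the positions of the free spikes. Let $f_j$ be the number of free spikes of neuron $j$. Let $\Theta$ be the set of configurations (pair, times) of this type that satisfy the spike equations for at least one value of the coefficients. This set is not random.

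We first bound its dimension. At a pinned spike, some $t$-derivative $\Phi$ of a minor, possibly of order zero, satisfies
\[
\Phi(z,t_i)=0,\qquad\partial_t\Phi(z,t_i)\ne0,
\]
where $z$ consists of the pair and the earlier times of that neuron. We take the basis of $V_i$ from among the earlier rows. By \eqref{norm}, $\Phi$ and each of its $t$-derivatives are then bounded and Lipschitz in $(z,t)$.

Split $\Theta$ into countably many pieces. On each piece, for every pinned spike, the rows, the columns and the order of differentiation are fixed, $|\partial_t\Phi|\ge1/\nu$ for a fixed integer $\nu$, and $t_i$ lies in a fixed interval so short that $\partial_t\Phi(z,\cdot)$ varies on it by at most $1/(2\nu)$. Two configurations in one piece satisfy
\[
\frac{|t_i-t_i'|}{2\nu}\le|\Phi(z,t_i')|=|\Phi(z,t_i')-\Phi(z',t_i')|=O(\operatorname{dist}(z,z')).
\]
By induction on $i$, a configuration in the piece is a Lipschitz function of the pair, the times $t_0^j$ and the free times. Consequently
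\[
\dimH\Theta\le\dimH\Omega+\sum_{j\in J}(1+f_j)<m,\qquad\text{where } m=\sum_{j\in J}(k_j+f_j).
\]

Next we count equations. The rows of neuron $j$ span a space of dimension $k_j+f_j$. Some vector $(-1,\xi)$ annihilates this space, so deleting the $\theta$-coordinate does not lower the dimension. Split $\Theta$ again so that, on each piece and for each $j$, a fixed minor of order $k_j+f_j$ that avoids the $\theta$-coordinate is bounded away from zero.

Take a subset of such a piece of diameter at most $\varepsilon$, and fix a configuration in it. If the coefficients solve the spike equations anywhere in the subset, then by \eqref{norm} and (K1) they solve them at the fixed configuration up to $O(\varepsilon)$. Condition on the coefficients outside the columns of the chosen minors. The remaining $m$ coefficients must lie in a set of volume $O(\varepsilon^m)$. Since $\dimH\Theta<m$, each piece has covers for which these probabilities have an arbitrarily small sum.\done

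\paragraph{Import:}
A free spike brings two equations and one unknown time. A pinned spike brings one equation and no unknown. Each is worth one constraint, and the dependence of the spike times on the kernel never has to be computed.

\medskip
An \emph{exponential polynomial of order at most $q$} is a solution of a monic linear differential equation of order $q$ with real constant coefficients. Such functions are smoothly parametrized by $2q$ real numbers, and orders add under linear combinations.

\paragraph{Lemma 4:}
\emph{If $t_i$ is a flat spike of a neuron with kernel $K$, then one of the following holds on $(t_i-T,t_i)$.}
\begin{itemize}
\item[(i)] \emph{Both $X$ and $Y$ are exponential polynomials of order at most $4i$.}
\item[(ii)] \emph{For some $(\beta,\gamma)\ne(0,0)$, the function $\beta X+\gamma Y$ equals an exponential polynomial $E$ of order at most $2i$, and $K*E=(\beta+\gamma)\theta_i$ on all of $\R$.}
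\end{itemize}

\paragraph{Proof:}
By symmetry assume $x_i(t_i)\notin V_i$. Choose $\dim V_i+1$ columns in which a basis of $V_i$ and $x_i(t_i)$ form an invertible matrix. For $t$ near $t_i$ there are smooth functions $f(t)\in\R$ and $v(t)\in V_i$ such that
\begin{equation}
\label{flat}
y_i(t)-f(t)x_i(t)-v(t)
\end{equation}
vanishes in these columns. Up to sign, each other entry is a minor of order $\dim V_i+2$ divided by the invertible one. Hence every entry of \eqref{flat} has zero Taylor series at $t_i$.

Let $U$ be the span of the windows $X_{t_l},Y_{t_l}$ with $1\le l<i$, so that $\dim U\le2i$. Let $\Lambda=-d/d\tau$ act on distributions on $(0,T)$. Then $(\phi_k*X)^{(p)}(t_i)=\langle\Lambda^pX_{t_i},\phi_k\rangle$. Write $F(s)$ for the Taylor series of $f(t_i+s)$, and $e^{s\Lambda}=\sum_ps^p\Lambda^p/p!$. By (K2) we obtain an identity of formal power series with distributions as coefficients,
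\begin{equation}
\label{formal}
e^{s\Lambda}Y_{t_i}-F(s)\,e^{s\Lambda}X_{t_i}=w(s),
\end{equation}
where the coefficients of $w$ lie in $U$. Applying $\partial_s-\Lambda$ shows that the coefficients of $F'(s)e^{s\Lambda}X_{t_i}$ lie in $U+\Lambda U$.

Suppose $F'\ne0$. The product of a nonzero scalar series and a nonzero vector series is nonzero. Working modulo $U+\Lambda U$, we conclude that every $\Lambda^pX_{t_i}$ lies in $U+\Lambda U$. By \eqref{formal}, so does every $\Lambda^pY_{t_i}$. This space has dimension at most $4i$, so both windows satisfy differential equations with constant coefficients of order at most $4i$. Distributional solutions of such equations are classical, which gives (i).

Suppose instead that $F$ is a constant. Then every derivative of $y_i-Fx_i$ at $t_i$ lies in $V_i$. In particular $\Lambda^p(Y-FX)_{t_i}\in U$ for all $p$, so $Y-FX$ equals an exponential polynomial $E$ of order at most $2i$ on the window. The vector $(-1,\xi)$ annihilates $V_i$, and therefore
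\[
(K*E^{(p)})(t_i)=(1-F)\,\theta_i^{(p)}(t_i)\qquad\text{for all }p\ge0.
\]
Since $K*E$ is analytic, $K*E=(1-F)\theta_i$. This is (ii).\done

\paragraph{Proof of the Theorem:}
We may assume that $\cX$ is closed. In part (a) put $\kappa=2$ and $\mathcal S=\cX$. In part (b) put $\kappa=1$ and let $\mathcal S$ consist of the given signal. We show that almost surely any $X\in\mathcal S$ and $Y\in\cX$ with a common $0$-record on $[-W,W]$ agree on $[0,1]$.

\medskip\noindent\emph{Step 1: the ensemble.}
Choose $d_1>d$ and $R_1$ with $\kappa d_1<R_1<R$. Choose $D_0$ with $D(L)\le d_1L+D_0$ for all $L$. Fix an integer $h\ge20$ such that
\begin{equation}
\label{h}
\kappa d_1(1+10/h)<R_1(1-4/h),\qquad R_1+15d_1/h<R.
\end{equation}
Let $P$ be a large multiple of $3$, and set
\[
G=h^2P,\qquad T=h^3P,\qquad H=h^4P,\qquad W=H+T,\qquad N=5h^4.
\]
Below, $O(1)$ denotes quantities bounded independently of $P$.

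The \emph{main} population consists of $n=\lfloor R_1P\rfloor$ $(P,T)$-neurons. Each has at most $N$ spikes in $[-W,W]$. The \emph{auxiliary} population consists of $n'=\lceil5d_1hP\rceil$ detuned $(G/3,G)$-neurons. The total rate is at most
\[
\frac n{P-1/2}+\frac{n'}{G/3-1/2},
\]
which tends to $R_1+15d_1/h<R$ as $P\to\infty$.

\medskip\noindent\emph{Step 2: two almost sure properties.}
Call a pair from $\cX\times\cX$ \emph{simple} on an interval of length $T-G$ if it is $hP$-recurrent there, or if both signals are exponential polynomials of order at most $4N$ there. By Lemma 2, the simple pairs have dimension at most $2d_1hP+O(1)$, which is less than $n'/2$ for large $P$. Call an interval of length $T-3G$ on which $X=Y$ a \emph{gap}.

Apply Lemma 1(ii) to the auxiliary population and the simple pairs on $[0,T-G]$, on each of the intervals $[i-G,i+G]$ with $G\le i\le T-2G$, $i\in\mathbb Z$. Since pairs and records can be shifted, the following holds almost surely.
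\begin{itemize}
\item[(A)] If a pair is simple on an interval and has a common $0$-record there, then that interval contains a gap.
\end{itemize}

For fixed $\lambda\in\mathbb C$, (K2) shows that $\widehat K^j(\lambda)=\int K^j(\tau)e^{-\lambda\tau}d\tau$ has no atoms. The zero set of a nonzero entire function is countable. By independence, the transforms of two different main kernels almost surely have no common zero. If $K*E=0$ for an exponential polynomial $E$, then $\widehat K$ vanishes at every exponent of $E$. So the following also holds almost surely.
\begin{itemize}
\item[(B)] No nonzero exponential polynomial is annihilated by two different main kernels. The integrals of the main kernels are distinct and nonzero.
\end{itemize}

Assume (A) and (B). Suppose that $X\in\mathcal S$ and $Y\in\cX$ have a common $0$-record on $[-W,W]$ but differ on $[0,1]$. We will produce a configuration excluded by Lemma 3, for one of finitely many nonrandom choices of $a$, $b$ and $\Omega$.

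\medskip\noindent\emph{Step 3: an interval without gaps.}
Call a cell $[i,i+1]$, $i\in\mathbb Z$, \emph{active} if $X$ and $Y$ differ on it. Take the maximal chain of active cells containing $[0,1]$ in which neighbors are separated by fewer than $T-4G$ inactive cells. We define integers $a<b$ as follows, and write $\ell=b-a$.

Suppose the convex hull of the chain is an interval $[a_0,b_0]\subset[-H,H]$. Put $a=a_0+4G$ and $b=b_0+T-4G$. Then
\[
b_0-a_0=\ell-T+8G,\qquad\ell\ge(h-8)G.
\]
By maximality, the two signals agree on $[a-T,b]\setminus[a_0,b_0]$. Let $\Omega$ consist of all pairs from $\mathcal S\times\cX$ on $[a-T,b]$ with this property. Such a pair is a Lipschitz function of $X$ on $[a-T,b]$ and $Y$ on $[a_0,b_0]$. For $\kappa=2$ this gives
\[
\dimH\Omega\le D(\ell+T)+D(\ell-T+8G)\le d_1(2\ell+8G)+2D_0.
\]
For $\kappa=1$ it gives $\dimH\Omega\le D(\ell-T+8G)\le d_1\ell+D_0$.

Otherwise the hull contains $[0,H]$ or $[-H,0]$. Let $[a-T,b]$ be that interval, and let $\Omega$ consist of all pairs from $\mathcal S\times\cX$ on it. Then $H=\ell h/(h-1)$ and $\dimH\Omega\le\kappa D(H)$.

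In both cases $[a-T,b]\subset[-W,W]$. This interval contains no run of more than $T-4G$ inactive cells, so it contains no gap. Moreover
\begin{equation}
\label{dim}
\ell\ge hP,\qquad\dimH\Omega\le\kappa d_1(1+10/h)\,\ell+O(1).
\end{equation}

\medskip\noindent\emph{Step 4: removing recurrent spikes.}
List and classify the spikes of each main neuron in $[a,b]$. Suppose one of them is recurrent, and let $t^*$ be the earliest such time over all main neurons. By (K2), both windows $X_{t^*}$ and $Y_{t^*}$ are linear combinations of windows at earlier spikes of the same neuron in $[a,t^*)$. This is a recurrence valid on $(t^*-T,t^*)$, with delays in $[1,t^*-a]$. Hence the pair is $\ell'$-recurrent on $[a-T,t^*]$ for every $\ell'\ge t^*-a$.

If $t^*-a\le hP$, the pair is simple on $[a-T,a-G]$, and (A) yields a gap. This is impossible, so $t^*-a>hP$. Replace $b$ by $\lceil t^*\rceil-1$ and $\ell$ by the new $b-a$. Replace $\Omega$ by the set of $(\ell+1)$-recurrent pairs from $\mathcal S\times\cX$ on $[a-T,b]$. By Lemma 2 its dimension is at most $\kappa D(\ell+1)+5N$, so \eqref{dim} still holds. The type of a spike does not depend on later spikes, so $[a,b]$ now contains no recurrent spike.

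\medskip\noindent\emph{Step 5: removing flat spikes.}
Alternative (i) of Lemma 4 cannot occur in $[a,b]$, because (A) would yield a gap. Suppose that two different main neurons $j,j'$ have flat spikes in $[a,b]$ at distance at most $G$. Their windows overlap in an interval $O\subset[a-T,b]$ of length at least $T-G$. Lemma 4(ii) provides a vector $(\beta,\gamma)$ for each of them.

If these vectors are independent, then $X$ and $Y$ are exponential polynomials of order at most $4N$ on $O$, and (A) again yields a gap. So we may scale the vectors to be equal. The two exponential polynomials then agree on $O$, and hence everywhere. Call their common value $E$.

Both $K^j*E$ and $K^{j'}*E$ are affine with slope $-(\beta+\gamma)$. Thus both kernels annihilate $E''$, and (B) gives $E''=0$. The constant $E'$ satisfies
\[
E'\int K^j=-(\beta+\gamma)=E'\int K^{j'}.
\]
By (B), $E'=0$ and $\beta+\gamma=0$. Then $K^j*E=0$, so the constant $E$ is zero. Therefore $X=Y$ on $O$, which once more produces a gap.

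It follows that each interval of length $G$ contains flat spikes of at most one main neuron. At most $2W/G=2h^2+2h$ main neurons therefore have a flat spike in $[a,b]$. Let $J$ consist of all the other main neurons.

\medskip\noindent\emph{Step 6: the count.}
For $j\in J$, every spike in $[a,b]$ after the first is free or pinned. There are $k_j+1\ge\lfloor\ell/(P+3)\rfloor$ spikes. Since $\ell\ge hP$, for large $P$ we have
\[
\sum_{j\in J}(k_j-1)\ge(n-2h^2-2h)\Big(\frac\ell{P+3}-3\Big)\ge R_1(1-4/h)\,\ell.
\]
By \eqref{h} and \eqref{dim}, this exceeds $\dimH\Omega$ once $P$ is large. The required size of $P$ depends only on the constants of Step 1. Only finitely many triples $(a,b,\Omega)$ can arise, and Lemma 3 excludes each of them almost surely. This proves (a). It proves the first claim of (b) when applied to each integer shift of $X$.

Finally, fix $r>0$. Consider the pairs (signal $X$, ensemble parameters) for which some $Y\in\cX$ with $\|X-Y\|_{[0,1]}\ge r$ shares a $0$-record with $X$ on $[-W,W]$. This set is closed, because $\cX$ is compact, records have boundedly many terms, and the conditions defining a record are closed. The failure set in (b) is therefore Borel, and Fubini's theorem gives the last claim.\done

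\paragraph{Import:}
For the pulse streams above, any spike rate above $4\rho$ recovers all signals and any rate above $2\rho$ recovers almost all. No separation, minimum amplitude or condition on the pulse shapes beyond boundedness and compact support is needed. The law of the ensemble depends on the class only through the bound $D(L)\le d_1L+D_0$. In \citep{cb19}, matching the kernels to the components of the signal was read as a form of Barlow's efficient coding hypothesis \citep{barlow}. Such matching may help conditioning and simplify decoding, but it is not needed to determine the signal at these rates.

\section{Approximate Reconstruction from Noisy Spikes}
\label{approx}

Let $\alpha>0$. Call an ensemble \emph{$\alpha$-stable} on $\cX$ if there are an integer $W$ and a constant $A$ with the following property. Suppose $X,Y\in\cX$ have responses on $[-W,W)$ in which each neuron fires equally often and corresponding spike times differ by at most $\varepsilon$. Then $\|X-Y\|_{[0,1]}\le A\varepsilon^\alpha$. This definition applies to every ensemble of Section~\ref{coding}, tonic or not.

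\paragraph{Approximate Reconstruction Theorem:}
\emph{A class admits a finite ensemble that is $\alpha$-stable for some $\alpha>0$ if and only if its dimension rate $d$ is finite. More precisely:}
\begin{itemize}
\item[(a)] \emph{If an ensemble of rate at most $R$ is $\alpha$-stable on $\cX$, then $d\le R/\alpha$.}
\item[(b)] \emph{If $R>16d$, there are a tonic ensemble of rate at most $R$ and constants $W,A,\alpha>0$ such that any $X,Y\in\overline\cX$ with a common $\varepsilon$-record on $[-W,W]$ satisfy $\|X-Y\|_{[0,1]}\le A\varepsilon^\alpha$. This ensemble is $\alpha$-stable.}
\item[(c)] \emph{If $R>2d$, almost every ensemble in part (a) of the Perfect Reconstruction Theorem satisfies the bound in (b) with $A\varepsilon^\alpha$ replaced by some function $\eta(\varepsilon)$ that tends to $0$ with $\varepsilon$.}
\end{itemize}

\paragraph{Proof of the Theorem:}
(a) Fix positive integers $L$ and $q$. For each $X\in\cX$ choose a response on $[-W,L+W)$, and round its spike times down to multiples of $1/q$. There are at most $m=RL+O(1)$ spikes, so there are $O(q^m)$ possible outcomes as $q\to\infty$. Two signals with the same outcome have responses within $1/q$ of each other on each $[i-W,i+W)$, $0\le i<L$. Hence $\|X-Y\|_{[0,L]}\le ALq^{-\alpha}$. This gives $D(L)\le m/\alpha$, and so $d\le R/\alpha$. Every ensemble has finite rate, because $M^j>\|K^j\|_1$ bounds its interspike intervals from below. Thus stability forces $d<\infty$.

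(b) Take a large integer $P$, put $W=T=2P+8$, and use $n=\lfloor R(P-1)\rfloor$ detuned $(P,T)$-neurons. Their rate is at most $R$. Since $4D(2T)/P\to16d<R$, we may assume $2D(2T)<n/2$. Choose $\alpha>0$ and $\Delta$ with
\[
2D(2T)<\Delta<n(1/2-4\alpha).
\]
We now use the Borel--Cantelli scheme of \citep{hk}. Let $\varepsilon=2^{-q}$ with $q$ large. The set of pairs from $\overline\cX$ with $\|X-Y\|_{[0,1]}\ge\varepsilon^\alpha$ contains an $\varepsilon$-net on $[-T,T]$ with at most $\varepsilon^{-\Delta}$ elements. By Lemma 1(i), the probability that some pair in this set has a common $\varepsilon$-record is $O(\varepsilon^{n(1/2-4\alpha)-\Delta})$. This is summable in $q$.

Almost surely, therefore, a common $\varepsilon$-record forces $\|X-Y\|_{[0,1]}\le(2\varepsilon)^\alpha$ for all sufficiently small $\varepsilon$. Enlarging $A$ covers the remaining values. A response of $X$ that is within $\varepsilon\le\frac16$ of a response of $Y$ is a $3\varepsilon$-record of both signals. So the ensemble is $\alpha$-stable, with $W+1$ in place of $W$.

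(c) Otherwise there are $r>0$ and a sequence of pairs with $\|X-Y\|_{[0,1]}\ge r$ that have common $\varepsilon$-records with $\varepsilon\to0$. The records have boundedly many terms. Along a subsequence both the pairs and the records converge. The limit is a pair that differs on $[0,1]$ and has a common $0$-record, contrary to the Perfect Reconstruction Theorem.\done

\paragraph{Import:}
By shift invariance, the same error bound holds on every unit interval. Errors do not accumulate with the length of the recording, and a corrupted stretch of spikes affects the output only within distance $W+1$ of it.

\section{Minimal Spike Rates}
\label{converse}

Fix $d>0$ and a nonzero smooth pulse $\psi$ supported in $(0,1/(3d))$, with $0\le\psi\le1$. Define two classes of pulse trains:
\begin{align*}
\mathcal T&=\Big\{\sum_{k\in\mathbb Z}a_k\,\psi\Big(t-s-\frac{3k+i_k}{3d}\Big): s\in\R,\ a_k\in[0,1],\ i_k\in\{0,1,2\}\Big\},\\
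\mathcal L&=\Big\{\sum_{k\in\mathbb Z}a_k\,\psi\Big(t-s-\frac kd\Big): s\in\R,\ a_k\in[-1,1]\Big\}.
\end{align*}
Both have $D(L)=dL+O(1)$, and hence dimension rate $d$. Each time slot of $\mathcal T$ ranges over three segments joined at a point. Products of such triods are the obstruction used by Lindenstrauss and Tsukamoto \citep{lts} in the embedding problem for dynamical systems. On $\mathcal L$ we use the stationary prior in which $s\in[0,1/d)$ and the $a_k$ are independent and uniform.

\paragraph{Minimal Rate Theorem:}
\emph{Consider any finite ensemble as in Section~\ref{coding}, with arbitrary continuous kernels and nonzero resting thresholds $C^j$.}
\begin{itemize}
\item[(a)] \emph{If its rate on $\mathcal T$ is at most $R<2d$, then two different signals of $\mathcal T$, both zero until after switch-on, produce the same spikes for all time.}
\item[(b)] \emph{If its rate on $\mathcal L$ is at most $R<d$, then for almost every $X\in\mathcal L$ and any switch-on times there is another signal of $\mathcal L$, equal to $X$ until after switch-on, that produces the same spikes for all time.}
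\end{itemize}

\paragraph{Proof of the Theorem:}
Let there be $n$ neurons. On the zero input, a neuron with $C^j<0$ fires with period $p_j=\delta_jM^j/(M^j-C^j)$. Hence $\sum_{C^j<0}1/p_j\le R$.

Wherever all pulses in the window have amplitude $O(\sigma)$, each drive and its derivative are $O(\sigma)$. For small $\sigma$, neurons with $C^j>0$ are silent there. For a neuron with $C^j<0$, the threshold minus the drive decreases strictly along the linear part of the threshold, and is negative at its end. The next spike is its unique zero. That spike occurs after time $p_j+O(\sigma)$, and depends continuously on the amplitudes and on the previous spike.

(a) Switch all neurons on at time $-1$. Let $w=(w_{l,i})$, $0\le l<k$, $0\le i\le2$, range over the unit sphere of the subspace where $w_{l,0}+w_{l,1}+w_{l,2}=0$ for every $l$. This sphere has dimension $2k-1$. Put
\[
X_w(t)=\sigma\sum_{l,i}\Big(w_{l,i}-\max_{i'\ne i}w_{l,i'}\Big)^+\psi\Big(t-\frac{3l+i}{3d}\Big).
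\]
At most one coefficient is positive for each $l$, so $X_w\in\mathcal T$ for small $\sigma$. No entry is both the strict maximum and the strict minimum of its triple. Thus $X_w=X_{-w}$ would imply that no triple has a strict maximum or a strict minimum, which forces $w=0$. Therefore $X_w\ne X_{-w}$.

All drives vanish after time $k/d+T$. For $C^j<0$, let $m_j$ be the least integer with $-1+m_jp_j>k/d+T$. If $\sigma$ is small enough in terms of $k$, the $m_j$-th spike after switch-on still occurs after $k/d+T$, and so determines all later spikes of that neuron. The whole response is thus determined by
\[
\sum_{C^j<0}m_j\le R(k/d+T+1)+n
\]
continuous functions of $w$. For large $k$ this number is at most $2k-1$. By the Borsuk--Ulam theorem, these functions take the same values at some $w$ and at $-w$.

(b) Almost surely, for every $\sigma>0$, the sequence $(a_k)$ has arbitrarily long and arbitrarily late runs with $|a_k|\le\sigma$. Choose $k$ consecutive slots deep inside such a run, after switch-on. Their pulses affect the drives only on an interval of length $k/d+T$. The response to $X$ has at most $(R+O(\sigma))(k/d+T)+n$ spikes in that interval, which is less than $k$ for small $\sigma$ and large $k$.

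Some nonzero combination $Z$ of these $k$ pulses therefore satisfies $(K^j*Z)(t)=0$ at every spike $t$ of every neuron $j$. Scale $Z$ to have amplitudes at most $\sigma$. Then $X+Z\in\mathcal L$ meets the threshold at every spike of $X$. Since the crossings are unique, it has the same response.\done

\section{Conclusion}
\label{conclusion}

For convolve-then-threshold ensembles, the dimension rate plays the part that bandwidth plays in classical sampling. Its finiteness characterizes the shift-invariant classes of bounded signals that admit H\"older-stable reconstruction from a bounded window. Over all classes of dimension rate $d$, and with nonzero resting thresholds, the critical spike rates are $2d$ for every signal and $d$ for almost every signal. A particular class may need fewer spikes. The class of all bounded signals of a given bandwidth has $d=\infty$, so it has no H\"older-stable decoder with a bounded window; its known reconstructions use the entire spike train.

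Two questions remain open. We obtain a H\"older error bound only above the rate $16d$, and an unquantified modulus of continuity between $2d$ and $16d$. We also do not know for which classes the search of Section~\ref{decoding} can be carried out efficiently near the critical rates.

\end{document}
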